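# THE COST OF SELECTING THE SMALL SET IN THE APPROXIMATE REGENERATIVE BLOCK-BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

*Key words*: Bootstrap, Markov chains, Edgeworth expansions, Nummelin splitting, cube root asymptotics, lower bounds.

## 1 Introduction

The *Regenerative Block Bootstrap* resamples the pieces of a Markov trajectory that lie between regeneration times. For a chain with a known atom, it estimates the law of the studentized mean with error $O_P(n^{-1})$ (Bertail & Clémençon (2006)). For other Harris chains, Bertail & Clémençon (2004a), hereafter BC, create regeneration times by splitting the chain on a small set (Nummelin (1978)), using a transition density estimated from $m$ training observations. For this *Approximate Regenerative Block Bootstrap* (ARBB) they state the rate $n^{-5/6}\log n$, against the $n^{-3/4}$ that they quote for moving blocks (Götze & Künsch (1996)). Their theorem takes the small set as given. Their Section 4 selects it by maximizing the expected number of regenerations, and argues that this is harmless because the selection depends on the training observations only. The criterion, however, is a sum over the observations that are then resampled.

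In this paper we compute the error caused by this selection. We consider real-valued, geometrically ergodic chains with a positive continuous transition density, and centred intervals as candidate sets (see § 2.1 for the assumptions). Suppose first that the density is known, so that the splitting is exact. If the regeneration rate has a nondegenerate maximum, the Edgeworth expansion of the studentized mean acquires a term of order $n^{-2/3}$, which the bootstrap misses. Its coefficient is explicit, and is nonzero for every stable Gaussian AR(1) model with nonzero correlation, including the one simulated in BC. The error is then of exact order $n^{-2/3}$, slower than both rates above, whereas a set fixed in advance gives $O_P(n^{-1+\eta})$ for every $\eta>0$. Other shapes of the maximum give other rates, and we construct uniformly ergodic chains realizing every exponent in $(1/2,1)$. Thus no rate $n^{-1/2-\eta}$ holds in general for the selected set. The $n^{-2/3}$ term persists for sufficiently accurate estimated densities, such as a least squares AR(1) fit on $n^{3/4}$ observations. We do not treat kernel estimators or the choice $m\asymp n^{2/3}$, and we make no claim about the theorem of BC for a fixed set.

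For a fixed atom, Edgeworth expansions are due to Malinovskii (1987) and Bertail & Clémençon (2004b). The effect of a deterministic choice of regeneration scheme on the variance estimator was studied by Calvin (1994) and Andradóttir, Calvin & Glynn (1994). Data-driven small sets also appear in Bertail & Clémençon (2006) and Harari-Kermadec (2011), but we know of no earlier analysis of their higher order effect. We use the cube root asymptotics of Chernoff (1964) and Kim & Pollard (1990), and two classical devices: linearizing a studentized statistic at each argument (cf. Chung (1946)), and obtaining smoothness by conditioning (cf. Götze & Hipp (1983)).

Section 2 describes the algorithm. Section 3 establishes its exact accuracy. Section 4 gives the examples and a remedy.

## 2 Nummelin splitting on a selected small set

### 2.1 Notation and basic notions

Let $X$ be a Markov chain on an interval $E\subset\mathbb R$, with kernel $\Pi$, Lebesgue transition density $p$, and $X_0\sim\nu$. We write $\mu$ for the stationary law and for its density. We observe $X_1,\dots,X_{n+1}$ and estimate $\mu(f)$. Put $\bar f=f-\mu(f)$, and let $\sigma^2$ be the asymptotic variance of the sample mean. The standard normal distribution function and density are $\Phi$ and $\varphi$.

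The candidate small sets are $V_\varepsilon=[-\varepsilon,\varepsilon]\subset E$, for $\varepsilon\in[a,b]$ with $0<a<b$. Set
$$c(\varepsilon)=\min_{V_\varepsilon\times V_\varepsilon}p,\qquad R(\varepsilon)=2\varepsilon\,c(\varepsilon)\,\mu(V_\varepsilon).$$
Splitting on $V_\varepsilon$ with the uniform minorizing measure produces regenerations at rate $R(\varepsilon)$. We assume the following.

$\mathcal A_1$: The density $p$ is bounded, continuous and positive on $E^2$, the function $f$ is continuous, and $c$ is Lipschitz on $[a,b]$. There is a compact interval $J\subset E\setminus V_b$ such that $f(X_J)$ has a density when $X_J$ is uniform on $J$.

$\mathcal A_2$: There are a locally bounded function $\mathcal W\ge1$, a compact set $\mathcal K$ and $\lambda_0<1$ such that $\Pi\mathcal W\le\lambda_0\mathcal W+C\,I_{\mathcal K}$, $\nu(\mathcal W)<\infty$, and $|f|^q\le C_q\mathcal W$ for all $q\ge1$.

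$\mathcal A_3(\kappa)$: The function $R$ has a unique maximizer $\varepsilon_0$ on $[a,b]$. It is an interior point, and $R(\varepsilon_0)-R(\varepsilon_0+h)\sim\Lambda|h|^\kappa$ as $h\to0$, with $\Lambda>0$ and $\kappa>1$.

The regular case is $\kappa=2$. We write $Y_n=\tilde O(y_n)$ if, for every $\eta>0$, $|Y_n|\le n^\eta y_n$ outside an event of probability $O(1/n)$. This holds in particular if $\|Y_n\|_q=O(y_n)$ for all $q$.

### 2.2 The selection rule and the ARBB

Until § 3.4 the density $p$ is known, as it often is in simulation (Mykland, Tierney & Yu (1995)). Let $U_i$ be i.i.d. uniform on $[0,1]$ and independent of $X$. Put
$$D_i=|X_i|\vee|X_{i+1}|,\qquad G_i=U_i\,p(X_i,X_{i+1}).$$
We call $G_i$ the *mark* of step $i$. Time $i$ is an *$\varepsilon$-cut* if $D_i\le\varepsilon$ and $G_i\le c(\varepsilon)$. These are the regeneration times of BC, § 2.2. The selected value $\hat\varepsilon$ is the smallest maximizer on $[a,b]$ of their criterion
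$$N_n(\varepsilon)=c(\varepsilon)\sum_{i=1}^n\frac{I\{D_i\le\varepsilon\}}{p(X_i,X_{i+1})}.\tag{1}$$
Since $\hat\varepsilon$ does not depend on the $U_i$, using the same $U_i$ for all $\varepsilon$ does not change the law of the algorithm.

Let $l_j$ be the lengths of the blocks between consecutive $\varepsilon$-cuts in $\{1,\dots,n\}$, and $\xi_j$ the sums of $\bar f$ over these blocks. With $\hat n=\sum l_j$ and $\bar\xi=\sum\xi_j/\hat n$, the studentized mean of BC is
$$t_n(\varepsilon)=\sum_j\xi_j\Big/\Big\{\sum_j(\xi_j-\bar\xi l_j)^2\Big\}^{1/2},\tag{2}$$
set to $0$ when undefined. The ARBB draws pairs from the empirical law of $(l_j,\xi_j-\bar\xi l_j)$ until the total length exceeds $n$, discards the last pair, and recomputes (2). Let $H_n(\cdot,\varepsilon)$ be the resulting conditional distribution function.

## 3 Second order properties for linear functionals

### 3.1 Basic quantities

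For a centred block law $(l,\xi)$, put $\sigma^2=E\xi^2/El$, $\beta=E[l\xi]/El$, $k_3=E\xi^3/El-3\sigma^2\beta$, and
$$\Psi_n(x)=\Phi(x)+n^{-1/2}\varphi(x)\Big\{\frac{k_3}{6\sigma^3}(2x^2+1)+\frac\beta\sigma\Big\}.\tag{3}$$
We write $\Psi_{n,\varepsilon}$ when the law is that of the $\varepsilon$-blocks. For every $\varepsilon$, $\sigma^2$ is then the asymptotic variance.

Set $V=V_{\varepsilon_0}$ and $c_0=c(\varepsilon_0)$, and let $\Pi^*$ be the time reversal of $\Pi$. Let $u,v\in L^1(\mu)$ be the continuous solutions of
$$u-\Pi^*u=\bar f,\quad\int_Vu\,d\mu=0,\qquad v-\Pi v=\bar f,\quad\int_Vv(y)\,dy=0.$$
They are constructed in the proof of Lemma 3.5. With $\oint$ denoting integration in arc length over the boundary of the square $V\times V$, define
$$\tau^2=c_0^2\Big\{\oint\frac{\mu(x)}{p(x,y)}+8\varepsilon_0\mu(V)\Big\},\qquad\Gamma=-2c_0^2\oint\frac{\mu(x)u(x)v(y)}{p(x,y)}.\tag{4}$$
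Let $\mathbb W$ be a two-sided standard Brownian motion, and let $w_\kappa$ be its expected value at the maximizer of $\mathbb W(s)-|s|^\kappa$. The maximum is almost surely positive, so $w_\kappa>0$. The constant $w_2$ is four times the variance of Chernoff's distribution (Janson (2013), (1.8)). Finally set
$$r_n=n^{-1/(2\kappa-1)},\qquad e_n=\sqrt{r_n/n}=n^{-\kappa/(2\kappa-1)},\qquad B=\frac{\Gamma\,w_\kappa}{2\sigma^2\tau}\Big(\frac\tau\Lambda\Big)^{1/(2\kappa-1)}.$$

### 3.2 Exact accuracy of the ARBB

**Theorem 3.1** *Assume $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3(\kappa)$, and let $p$ be known. Then, uniformly in $x$,*
$$P(t_n(\hat\varepsilon)\le x)=\Psi_{n,\varepsilon_0}(x)+B\,e_n\,x\varphi(x)+o(e_n),\tag{5}$$
$$H_n(x,\hat\varepsilon)=\Psi_{n,\varepsilon_0}(x)+\tilde O(n^{-1/2}r_n+n^{-1}).\tag{6}$$
*Consequently*
$$e_n^{-1}\sup_x\big|H_n(x,\hat\varepsilon)-P(t_n(\hat\varepsilon)\le x)\big|\longrightarrow|B|\,\varphi(1)\quad\text{in probability}.$$
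*If $q^*_\gamma$ is the $\gamma$-quantile of $H_n(\cdot,\hat\varepsilon)$ and $z_\gamma=\Phi^{-1}(\gamma)$, with $0<\gamma<1$, then*
$$P(t_n(\hat\varepsilon)\le q^*_\gamma)=\gamma+B\,e_n\,z_\gamma\varphi(z_\gamma)+o(e_n).$$

The new term is odd in $x$. It therefore doubles in equal-tailed intervals, which undercover when $B<0$.

The mechanism is as follows. The variance estimator has the same limit for every $\varepsilon$, but its local fluctuations in $\varepsilon$ have covariance $\Gamma$ with those of (1). Maximizing (1) then biases it. The bootstrap keeps the blocks fixed and does not reproduce this bias.

### 3.3 Proof of Theorem 3.1

**Cycles.** Call $i\ge1$ a *base cut* if $D_i\le a$ and $G_i\le c(b)/2$. A base cut is an $\varepsilon$-cut for every $\varepsilon$. Given $X_i$, the pair $(X_{i+1},G_i)$ is uniform under the graph of $p(X_i,\cdot)$. After a base cut, the chain therefore restarts from the uniform law on $V_a$. The *cycles* between base cuts, recorded with their internal marks, are i.i.d. and independent of what precedes them.

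Let $L$ be the length of a cycle and $F=\sum(1+|\bar f(X_i)|)$ its *size*. Compact sets are small by $\mathcal A_1$. Applied to the split chain, $\mathcal A_2$ and Meyn & Tweedie (1996, Theorem 15.2.6) give $E_x[e^{\lambda L}+\sum\mathcal W(X_i)]\le C\mathcal W(x)$ for some $\lambda>0$, for the path from $x$ to its first base cut. Since $F^q\le L^{2q}+\sum(1+|\bar f(X_i)|)^{2q}$, it follows that
$$E_x[e^{\lambda L}+F^q]\le C_q\mathcal W(x)\quad\text{for all }q.\tag{7}$$
Let $k_n$ be the number of cycles completed by time $n$, and $F_\partial$ the total size of the two remaining *end pieces*. Then $\|k_nEL-n\|_q=O(\sqrt n)$ and $\|F_\partial\|_q=O(n^\eta)$ for all $q$ and $\eta>0$. We shall use Kac's formula: the expectation of a sum over the times of a cycle is $EL$ times the stationary expectation of the summand.

Call a cycle *free* if $L=3$, its middle state lies in $J$, and its two internal marks are at most the minimum of $p$ on $(V_a\times J)\cup(J\times V_a)$. This has probability $\pi_J>0$. The joint density of the states and marks is constant on this event. Hence the middle state of a free cycle is uniform on $J$ and independent of the rest. *A free cycle is a single $\varepsilon$-block for every $\varepsilon$, and its middle state does not enter (1).*

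Given intervals $I\subset(a,b]$ and $I'\subset(c(b)/2,\infty)$ of length at most $h$, a *hit* is either a state with $|X_{i+1}|\in I$, or a mark $G_i\in I'$ with $X_{i+1}\in V_b$. Let $K$ be the number of hits in a cycle.

**Lemma 3.2** *(i) $E[F^q;K\ge j]\le C_qh^j$ for $j=1,2$.*

*(ii) Let $Y(\varepsilon)$ be a functional of a cycle, with $\varepsilon$ ranging over an interval, whose supremum norm and total variation are at most a fixed polynomial in $F$. If $Y\equiv0$ when $K=0$, then for $q\ge2$ and $nh\ge1$,*
$$\Big\|\max_{k\le n}\sup_\varepsilon\Big|\sum_{j\le k}\{Y_j(\varepsilon)-EY(\varepsilon)\}\Big|\Big\|_q\le C_q\sqrt{nh}.$$
*Without the condition on $K$, the bound is $C_q\sqrt n$.*

**Proof:** Whatever $X_i$ is, step $i$ produces a hit with probability at most $Ch$, and two hits with probability at most $Ch^2$. Such a step is not a base cut and ends in $V_b$. Split $F$ at this step and sum over its position. The Markov property and (7) give
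$$E_x[F^q;K\ge1]\le C_qh\,E_x[L(1+F^q)]\le C'_qh,\qquad x\in V_b.$$
Splitting at the first hit and applying this bound to the remaining path gives the case $j=2$.

For (ii), write $Y$ as a difference of two functionals monotone in $\varepsilon$. Each defines a totally ordered class, hence a VC-subgraph class of index 2. For such a class with envelope $\bar Y$, the supremum of a centred sum of $n$ terms has $L^q$ norm at most $C_q(n^{1/2}\|\bar Y\|_2+n^{1/q}\|\bar Y\|_q)$ (van der Vaart & Wellner (1996), Theorems 2.14.1 and 2.14.5). Apply (i) to $\bar Y$, and Doob's inequality for the maximum over $k$. ■

The indicators $I\{D_i\le\varepsilon\}$ and $I\{G_i\le c(\varepsilon)\}$ are monotone in $\varepsilon$. The functionals used below therefore have at most $2L$ jumps. They are constant on $[\varepsilon_1,\varepsilon_2]$ unless there is a hit for $I=(\varepsilon_1,\varepsilon_2]$ and $I'=(c(\varepsilon_2),c(\varepsilon_1)]$, and both intervals have length $O(\varepsilon_2-\varepsilon_1)$.

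The next lemma is a version of the expansion of Bertail & Clémençon (2004b). We prove it because we need uniformity over block laws.

**Lemma 3.3** *Let $(l_j,\xi_j)$ be i.i.d., with $l\in\{1,2,\dots\}$ and $E\xi=0$. Let $t_n$ be the ratio (2) for the longest initial run of total length at most $n$. For every $\eta>0$ there is $q$ such that the conditions*
$$Ee^{\lambda l}\le C_0,\qquad E|\xi|^q\le C_0,\qquad P(l=1)\ge1/C_0,$$
$$|E[e^{it\xi};l=3]|\le P(l=3)-1/C_0\quad\text{for }1\le|t|\le\sqrt n$$
*imply $\sup_x|P(t_n\le x)-\Psi_n(x)|\le C(\eta,\lambda,C_0)\,n^{-1+\eta}$.*

**Proof:** Any characteristic function $g$ satisfies $1-|g(2t)|^2\le4(1-|g(t)|^2)$. The last condition thus extends to $|t|\le1$ with $t^2/C$ in place of $1/C_0$. In particular $\sigma^2\ge1/C$. By monotonicity, it suffices to treat $|x|\le\log n$.

*Linearization.* Put $S=\sum\xi_j$ and $Q=\sum\xi_j^2$. By the inequalities of Doob and Rosenthal, with $\delta_n=n^{-1/2}$,
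$$|S|+|Q-\sigma^2\hat n|=\tilde O(\sqrt n),\qquad n-\hat n+\max_jl_j=\tilde O(1),\qquad\sum l_j\xi_j=n\beta+\tilde O(n\delta_n).\tag{8}$$
For a given $\eta$, only finitely many moments are used here. Whenever (8) holds with $\delta_n\ge n^{-1/2}$, the squared denominator of (2) equals $Q-2\beta S+\tilde O(\sqrt n\,\delta_n)$. Expanding its square root, and setting $\theta=x/(2\sigma\sqrt n)$, we get
$$t_n\le x\iff\mathcal L\le x\sigma\sqrt n+\tilde O(\delta_n),\qquad\mathcal L=S-\theta(Q-\sigma^2\hat n-2\beta S).\tag{9}$$
Here $\mathcal L$ is the stopped sum of the centred variables $\zeta=\xi-\theta(\xi^2-\sigma^2l-2\beta\xi)$. Let $s^2,\beta',k_3'$ be the analogues of $\sigma^2,\beta,k_3$ for $\zeta$.

*Small frequencies.* Hold $\theta$ fixed, and put $\psi(z,t)=E[z^le^{it\zeta}]$. By the renewal decomposition, $Ee^{it\mathcal L}$ is the coefficient of $z^n$ in
$$\frac{\sum_{k\ge0}z^kP(l>k)}{1-\psi(z,t)}.$$
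For $|z|\le1$ we have $\operatorname{Re}(1-\psi(z,0))\ge|1-z|^2/(2C_0)$. Also $\partial_z\psi(1,0)\ge1$, and the derivatives of $\psi(\cdot,0)$ are bounded on $|z|\le e^{\lambda/2}$. Hence there is $\varrho>1$, depending only on $\lambda$ and $C_0$, such that $1-\psi(\cdot,0)$ has only the simple zero $z=1$ in $|z|\le\varrho$, and has modulus at least $1/C$ on $|z|=\varrho$.

By Rouché's theorem, for $|t|\le t_0$ there is a single zero $e^{-\chi(t)}$ in this disc. Differentiating $Ee^{it\zeta-\chi(t)l}=1$ gives $\chi(t)=-s^2t^2/2+k_3'(it)^3/6+O(t^4)$. The residue theorem yields
$$Ee^{it\mathcal L}=\{1-it\beta'+O(t^2)\}e^{n\chi(t)}+O(|t|\varrho^{-n}).$$
The factor $|t|$ appears because the contour integral is Lipschitz in $t$ and vanishes at $t=0$.

*Large frequencies.* For $t_0\le|t|\le\sqrt n/\log^2n$ we have $t\theta=o(1)$. The last condition of the lemma then gives $|\psi(z,t)|\le1-1/C$ on the unit disc, and hence a similar bound on a slightly larger disc. So $Ee^{it\mathcal L}$ is exponentially small.

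Esseen's smoothing inequality now gives, with $w=y/(s\sqrt n)$,
$$P(\mathcal L\le y)=\Phi(w)+n^{-1/2}\varphi(w)\Big\{\frac{k_3'}{6s^3}(1-w^2)+\frac{\beta'}s\Big\}+O(n^{-1}\log^2n).$$
Substituting $s^2=\sigma^2-2\theta k_3+O(\theta^2)$, $\beta'=\beta+O(\theta)$, $k_3'=k_3+O(\theta)$ and (9) gives (3). ■

**Lemma 3.4** *Under $\mathcal A_1$ and $\mathcal A_2$, both*
$$\sup_{x,\varepsilon}|P(t_n(\varepsilon)\le x)-\Psi_{n,\varepsilon}(x)|\quad\text{and}\quad\sup_{x,\varepsilon}|H_n(x,\varepsilon)-\Psi_{n,\varepsilon}(x)|$$
*are $\tilde O(1/n)$. Moreover $|\Psi_{n,\varepsilon}-\Psi_{n,\varepsilon'}|\le Cn^{-1/2}|\varepsilon-\varepsilon'|$.*

**Proof:** The $\varepsilon$-block law satisfies the conditions of Lemma 3.3 uniformly in $\varepsilon$. The moment conditions follow from (7), and $P(l=1)=2\varepsilon c(\varepsilon)$. For the last condition, use the blocks that have the form of a free cycle, together with $\sup_{|t|\ge1}|Ee^{itf(X_J)}|<1$. Conditioning on the first cut, which occurs at time $\tilde O(1)$, gives the first assertion.

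Apply Lemma 3.2 to the sum of $l^r\xi^s$ over the $\varepsilon$-blocks of a cycle. For fixed integers $r,s\ge0$, this gives
$$\sup_\varepsilon\Big|n^{-1}\sum_jl_j^r\xi_j^s-\frac{E[l^r\xi^s]}{El}\Big|=\tilde O(n^{-1/2}),\tag{10}$$
and shows that the limit is Lipschitz in $\varepsilon$. This proves the last assertion. It also shows that the bootstrap values of $\sigma,\beta,k_3$ are within $\tilde O(n^{-1/2})$ of the true ones.

It remains to check the conditions of Lemma 3.3 for the empirical block laws, simultaneously in $\varepsilon$, outside an event of probability $O(1/n)$. There are between $n/C$ and $n$ blocks, and each is contained in a cycle or an end piece. The moment conditions, with $\lambda/3$ in place of $\lambda$, thus follow from (7) and Chebyshev's inequality. At least $n/C$ cycles have length one. Finally, consider the free cycles among the first $\lfloor n/(2EL)\rfloor$ cycles. Their sums $\xi_j$ are bounded, so Hoeffding's inequality on a grid of mesh $1/n$ shows that $|\sum e^{it\xi_j}|$ is smaller than their number by at least $n/C$, for all $1\le|t|\le n$. Recentring multiplies the terms with $l_j=3$ by a common phase, so the last condition follows. ■

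We now turn to the selection. For a cycle, let $\mathsf Q(\varepsilon)$ be the sum of $\xi^2$ over its $\varepsilon$-blocks. Let $\mathsf M(\varepsilon)$ be the sum of $c_0I\{D_i\le\varepsilon\}/p(X_i,X_{i+1})$ over its internal steps. By the law of large numbers,
$$E\mathsf Q(\varepsilon)=\sigma^2EL\quad\text{for every }\varepsilon.\tag{11}$$
Write $\nabla_hY=Y(\varepsilon_0+h)-Y(\varepsilon_0)$.

**Lemma 3.5** *As $h\to0$,*
$$\frac{E(\nabla_h\mathsf M)^2}{|h|\,EL}\to\tau^2,\qquad\frac{E[\nabla_h\mathsf M\,\nabla_h\mathsf Q]}{|h|\,EL}\to\Gamma.$$

**Proof:** Consider the two-sided stationary chain. Let $A$ be the sum of $\bar f(X_i)$ over the times $i\le-1$ that follow the last $\varepsilon_0$-cut before $-1$. Let $A'$ be the sum from time $1$ up to the first $\varepsilon_0$-cut at or after $1$. Put $u(x)=E[A\mid X_{-1}=x]$ and $v(y)=E[A'\mid X_1=y]$. By (7), $u\in L^1(\mu)$ and $v^2\le C\mathcal W$. Conditioning on one step gives
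$$v=\bar f+\Pi v-c_0I_V\int_Vv,\qquad\mu u=\mu\bar f+\mu\,\Pi^*u-c_0I_V\int_Vu\,d\mu.$$
Integrating the first identity against $\mu$ and the second against Lebesgue measure shows that both integrals over $V$ vanish. The function $\Pi^*u$ is continuous by dominated convergence. The function $\Pi v$ is continuous by Scheffé's lemma, since $\Pi v^2$ is locally bounded. So $u$ and $v$ are the functions of § 3.1, which are unique by ergodicity.

By Lemma 3.2(i), cycles with two hits contribute $O(h^2)$. A single hit by a mark leaves $\mathsf M$ unchanged. Suppose therefore that the only hit is a state, placed at time $0$, and put
$$\pi_-=\frac{c_0I\{X_{-1}\in V\}}{p(X_{-1},X_0)},\qquad\pi_+=\frac{c_0I\{X_1\in V\}}{p(X_0,X_1)},$$
$$Y_-=I\{X_{-1}\in V,\ G_{-1}\le c_0\},\qquad Y_+=I\{X_1\in V,\ G_0\le c_0\}.$$
As $\varepsilon$ increases past $|X_0|$, a cut appears at time $-1$ if $Y_-=1$, and at time $0$ if $Y_+=1$. Thus $\mathsf M$ and $\mathsf Q$ jump by
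$$\mathsf m=\pi_-+\pi_+,\qquad\mathsf q=-2\{Y_-A\bar f(X_0)+Y_+\bar f(X_0)A'+(Y_-\vee Y_+)AA'\}.$$
By Kac's formula and continuity, the two limits are the sums over $z=\pm\varepsilon_0$ of $\mu(z)E[\mathsf m^2\mid X_0=z]$ and of $\mu(z)E[\mathsf m\mathsf q\mid X_0=z]$.

Given $X_0=z$, the past and the future are independent. In $E[\mathsf m\mathsf q]$ we may replace $Y_\pm$ by $\pi_\pm$, $Y_-\vee Y_+$ by $\pi_-+\pi_+-\pi_-\pi_+$, $A$ by $u_-=u(X_{-1})$, and $A'$ by $v_+=v(X_1)$. The normalizations of $u$ and $v$ give $E[\pi_-u_-]=E[\pi_+v_+]=0$. The remaining terms are
$$E[\mathsf m\mathsf q]=-2\big\{E[\pi_-^2u_-]\,(\bar f(z)+Ev_+)+E[\pi_+^2v_+]\,(\bar f(z)+Eu_-)\big\}.$$
The two parentheses equal $v(z)$ and $u(z)$. After multiplication by $\mu(z)$, the two terms are the contributions to $\Gamma$ of the sides $y=z$ and $x=z$ of the square. Similarly, the squares in $\mathsf m^2$ give the line integral in $\tau^2$. The cross term gives the rest, because $\mu(z)E\pi_-=c_0\mu(V)$ and $E\pi_+=2\varepsilon_0c_0$. ■

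**Lemma 3.6** *Let $\xi^\circ$ be a centred cycle functional with $|\xi^\circ|\le CF$, and put*
$$\Delta_n=(nr_n)^{-1/2}\sum_{j\le k_n}\{\mathsf Q_j(\hat\varepsilon)-\mathsf Q_j(\varepsilon_0)\},\qquad Z_n=n^{-1/2}\sum_{j\le k_n}\xi_j^\circ.$$
*Then $(\hat\varepsilon-\varepsilon_0)/r_n$, $\Delta_n$ and $Z_n$ are bounded in every $L^q$. Every weak limit point $(\Delta,Z)$ of $(\Delta_n,Z_n)$ has independent components, with $E\Delta=2\sigma^2B$ and $Z\sim N(0,E(\xi^\circ)^2/EL)$.*

**Proof:** Base cuts enter the sum in (1) for every $\varepsilon$. By Kac's formula, $E\nabla_h\mathsf M$ is $c_0EL$ times the increment of the Lipschitz function $2\varepsilon\mu(V_\varepsilon)$. At $\varepsilon_0$, the sum in (1) differs from $2n\varepsilon_0\mu(V)$ by $O(\sqrt n)$ in every $L^q$. Therefore
$$\nabla_hN_n=n\nabla_hR+\frac{c(\varepsilon_0+h)}{c_0}\sum_{j\le k_n}(\nabla_h\mathsf M_j-E\nabla_h\mathsf M)+O(\Xi_n\sqrt n\,|h|+F_\partial),\tag{12}$$
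where $\Xi_n$ does not depend on $h$ and is bounded in every $L^q$.

By $\mathcal A_3$, $\nabla_hR\le-|h|^\kappa/C$ on the whole range. By Lemma 3.2(ii), the supremum of the other terms of (12) over $|h|\le2^jr_n$ has $L^q$ norm $O(\sqrt{2^jnr_n})$. Since $nr_n^\kappa=\sqrt{nr_n}$, Markov's inequality gives
$$P(2^{j-1}r_n<|\hat\varepsilon-\varepsilon_0|\le2^jr_n)\le C_q2^{-jq(\kappa-1/2)}.$$
This bounds the moments of $(\hat\varepsilon-\varepsilon_0)/r_n$. Those of $\Delta_n$ follow by summing over the same events, using (11), Lemma 3.2(ii) and the Cauchy–Schwarz inequality. Those of $Z_n$ follow from Doob's inequality.

Now consider the centred sums of $\nabla_{r_ns}\mathsf M_j$ and of $\nabla_{r_ns}\mathsf Q_j$, divided by $\sqrt{nr_n}$, as processes in $s$ on compact sets. By Lemma 3.2(ii) we may replace $k_n$ by $\lfloor n/EL\rfloor$. The same lemma, with $q=4$ and $h=\delta r_n$, bounds the probability of a fixed oscillation on an interval of length $\delta$ by $O(\delta^2)$. This gives asymptotic equicontinuity.

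By Lemma 3.2(i), Lyapunov's condition holds, increments over disjoint intervals are asymptotically uncorrelated, and the covariances with $Z_n$ are $O(\sqrt{r_n})$. By Lemma 3.5, the two processes and $Z_n$ thus converge along subsequences to
$$\big(\tau\mathbb W,\ (\Gamma/\tau)\mathbb W+\mathbb W',\ Z\big).$$
Here $\mathbb W'$ is a continuous centred Gaussian process with variance $O(|s|)$, and $\mathbb W$, $\mathbb W'$, $Z$ are independent.

By (12), any joint limit of $(\hat\varepsilon-\varepsilon_0)/r_n$ maximizes $\tau\mathbb W(s)-\Lambda|s|^\kappa$. The maximizer $\hat s$ is almost surely unique (Kim & Pollard (1990), Lemma 2.6). Hence $\Delta=(\Gamma/\tau)\mathbb W(\hat s)+\mathbb W'(\hat s)$, which is independent of $Z$. By independence $E\mathbb W'(\hat s)=0$, and by Brownian scaling $E\mathbb W(\hat s)=(\tau/\Lambda)^{1/(2\kappa-1)}w_\kappa$. ■

**End of the proof.** Lemmas 3.4 and 3.6 give (6). To prove (5), it again suffices to take $|x|\le\log n$. Let $\mathcal L(\varepsilon)$ be the quantity in (9) for the $\varepsilon$-blocks, always with the value of $\beta$ at $\varepsilon_0$. By (10) and Lemma 3.6, both (8) and (9) hold at $\varepsilon_0$ and at $\hat\varepsilon$, with $\delta_n=r_n+n^{-1/2}$. Note that $\delta_n/\sqrt n$ is smaller than $e_n$ by a power of $n$.

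Let $\mathcal G$ be generated by all states and marks, except that the middle states of the free cycles among the first $k_n$ are erased. We retain which cycles are free. Given $\mathcal G$, the erased states are i.i.d. uniform on $J$. Both $\hat\varepsilon$ and $d=\mathcal L(\varepsilon_0)-\mathcal L(\hat\varepsilon)$ are $\mathcal G$-measurable, because a free cycle contributes equally for all $\varepsilon$. We have
$$d=\frac x{2\sigma}\sqrt{r_n}\,\Delta_n+d_\partial,\tag{13}$$
where $d_\partial=\tilde O(1)$ comes from the end pieces.

Outside an event of probability $O(1/n)$, the end pieces have length at most $n^\eta$, and $|\hat\varepsilon-\varepsilon_0|\le n^\eta r_n$. Then $d_\partial\neq0$ requires a hit, for intervals of length $O(n^\eta r_n)$, in one of $O(n^\eta)$ specified steps. Hence $P(d_\partial\ne0)=\tilde O(r_n)$.

Given $\mathcal G$, the centred variable $\mathcal L(\varepsilon_0)$ is a sum of $n\pi_J/EL+\tilde O(\sqrt n)$ independent bounded terms. Each is within $C|\theta|$ of a copy of $f(X_J)-Ef(X_J)$. For each fixed $t_0>0$, their characteristic functions are therefore at most $1-1/C$ in modulus on $t_0\le|t|\le\sqrt n/\log^2n$. The cumulant expansion near zero and Esseen's inequality give, uniformly in $y$,
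$$P(\mathcal L(\varepsilon_0)\le y\mid\mathcal G)=\Phi(w)+n^{-1/2}\hat k\,(1-w^2)\varphi(w)+\tilde O(1/n),\qquad w=\frac{y-m_n}{s_n}.\tag{14}$$
Here $\hat k$ is bounded, and $m_n$ and $s_n^2$ are the conditional mean and variance.

Let $\xi^\circ$ be the sum of $\bar f$ over a cycle, with the middle term replaced by its mean when the cycle is free. Put $s^2=\pi_J\operatorname{Var}f(X_J)/EL$. Then
$$m_n=\sqrt n\,Z_n+\tilde O(1),\qquad s_n=s\sqrt n+\tilde O(1),\qquad E(\xi^\circ)^2/EL=\sigma^2-s^2.$$
Apply (14) at $y=x\sigma\sqrt n$ and at $y+d$, and subtract. The shifts in (9) cost $\tilde O(\delta_n/\sqrt n)$. Taylor's formula costs $\tilde O(1/n)$, since $d=\tilde O(1)$. The term $d_\partial$ costs $\tilde O(r_n/\sqrt n)$ in expectation. Therefore
$$P(t_n(\hat\varepsilon)\le x)-P(t_n(\varepsilon_0)\le x)=\frac{e_n}{2\sigma}E[\Delta_ng_x(Z_n)]+o(e_n),\qquad g_x(z)=\frac xs\,\varphi\Big(\frac{x\sigma-z}s\Big).\tag{15}$$
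The functions $g_x$ are bounded by $C(1+|z|)$. They depend continuously on $x\in[-\infty,\infty]$ for locally uniform convergence, with $g_{\pm\infty}=0$. Lemma 3.6 and a subsequence argument thus give, uniformly in $x$,
$$E[\Delta_ng_x(Z_n)]\to2\sigma^2B\,Eg_x(Z)=2\sigma B\,x\varphi(x).$$
Together with Lemma 3.4, this proves (5).

The limit of the uniform distance follows from (5) and (6). By (6), $q^*_\gamma$ is within $o(e_n)$ of the deterministic $\gamma$-quantile of $\Psi_{n,\varepsilon_0}$, outside an event of probability $O(1/n)$. Substituting in (5) gives the last assertion. ■

### 3.4 Estimated transition density

Let the chain now start from $\nu$ at time $-m^*$. Let $p_m$ be a continuous estimate computed from $m\le m^*$ observations made up to time $0$, and put $c_m(\varepsilon)=\min_{V_\varepsilon^2}p_m$. Replace $p$ and $c$ by $p_m$ and $c_m$ in both the cuts and the criterion, and call the resulting cuts *pseudo-cuts*. We assume:

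$\mathcal A_4$: The estimates $p_m$ are uniformly bounded on $V_b^2$, and $\sup_{V_b^2}|Ep_m-p|=o(n^{-2/3})$. For some $\omega\in(1/3,1/2]$, outside an event of probability $O(1/n)$, both $\sup_{V_b^2}|p_m-p|$ and the Lipschitz constant of $c_m-c$ are at most $\alpha_n=n^{-\omega}$.

**Theorem 3.7** *Under $\mathcal A_1$, $\mathcal A_2$, $\mathcal A_3(2)$ and $\mathcal A_4$, the conclusions of Theorem 3.1 hold for this algorithm, with $e_n=n^{-2/3}$ and the same $B$.*

BC resample up to the full length $n+m^*$. This adds $O(m^*n^{-3/2})$ to (6), which is negligible when $m^*=o(n^{5/6})$.

**Proof:** By $\mathcal A_2$, $E\mathcal W(X_0)$ is bounded, so the earlier estimates remain valid. Replace $p_m$ by $p$ on the exceptional event, which changes probabilities and $Ep_m$ by $O(1/n)$. Note that $e_n=r_n^2$, and that $\alpha_n$ is smaller than $r_n$ by a power of $n$.

A pseudo-cut is a time with $D_i\le\varepsilon$ and $G_i\le c_m(\varepsilon)\,(p/p_m)(X_i,X_{i+1})$. This threshold is monotone in $\varepsilon$ and within $C\alpha_n$ of $c(\varepsilon)$. For large $n$, base cuts are therefore pseudo-cuts and free cycles remain blocks. The cycles are independent of $p_m$.

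*Selection.* The weights $c_m(\varepsilon)/p_m-c(\varepsilon)/p$ are $O(\alpha_n)$, and so are their Lipschitz constants in $\varepsilon$. On $|\varepsilon-\varepsilon_0|\le h$, with $h\ge r_n$, the increment (12) changes by at most
$$C\alpha_n\big(nh+\#\{i\le n:|D_i-\varepsilon_0|\le h\}\big).$$
This has $L^q$ norm $O(\alpha_nnh)$, which is $O(\alpha_n/h)$ times the drift $nh^2$. The proof of Lemma 3.6 thus applies to the new $\hat\varepsilon$, with $\Delta_n$ still defined through the true cuts.

*Block sums.* Let $Y^m(\varepsilon)$ and $Y(\varepsilon)$ be the sums of $l^r\xi^s$ over the pseudo-blocks and over the blocks of a cycle. On an interval of $\varepsilon$ of length $\alpha_n$, they agree unless a mark falls in an interval of length $O(\alpha_n)$. Apply Lemma 3.2 given $p_m$, and take a union bound over $O(1/\alpha_n)$ intervals. Uniformly in $\varepsilon$,
$$\sum_{j\le k_n}(Y_j^m-Y_j)=k_nE[Y^m-Y\mid p_m]+\tilde O(\sqrt{n\alpha_n}),\qquad E[Y^m-Y\mid p_m]=O(\alpha_n).$$
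The empirical moments at $\hat\varepsilon$ are thus within $\tilde O(r_n)$ of the true ones at $\varepsilon_0$. The conditions of Lemma 3.3 were checked using only the cycles, so (6) follows.

For $Y=\mathsf Q$, cycles in which two cuts change contribute $O(\alpha_n^2)$. Inserting one cut changes $\mathsf Q$ by $-2$ times the product of the two adjacent block sums. Let $u_\varepsilon,v_\varepsilon$ be $u,v$ shifted by constants so as to be normalized on $V_\varepsilon$. Kac's formula gives
$$\frac{E[\mathsf Q^m-\mathsf Q\mid p_m]}{EL}=-2\iint_{V_\varepsilon^2}\mu(x)u_\varepsilon(x)v_\varepsilon(y)\Big\{c_m\frac p{p_m}-c\Big\}+O(\alpha_n^2).$$
The term in braces is $c_m-c-c\,(p_m-p)/p+O(\alpha_n^2)$, and the constant $c_m-c$ integrates to zero. The right side is therefore $\ell_\varepsilon(p_m-p)+O(\alpha_n^2)$, where $\ell_\varepsilon$ is a deterministic linear functional, bounded for the supremum norm and Lipschitz in $\varepsilon$.

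*Conclusion.* Include $p_m$ in $\mathcal G$, and compare the pseudo-block statistic at $\hat\varepsilon$ with the exact one at $\varepsilon_0$. Now $Q-\sigma^2\hat n=\tilde O(n\alpha_n)$, which adds $\tilde O(\sqrt n\,\alpha_n^2)$ to the shift in (9). Formula (13) acquires the additional terms
$$\frac x{2\sigma}\sqrt n\,\ell_{\varepsilon_0}(p_m-p)+\tilde O(\sqrt{\alpha_n}+\sqrt n\,\alpha_nr_n),$$
and $d_\partial$ obeys the same bounds as before. The Taylor error becomes $\tilde O(\alpha_n^2)$. All these errors contribute $o(e_n)$ to (15).

There remains the new term $E[\ell_{\varepsilon_0}(p_m-p)g_x(Z_n)]/(2\sigma)$. Define $Z_n'$ as $Z_n$, but using the cycles of total length at most $n$, regardless of the initial end piece. Then $Z_n'$ is independent of $p_m$, and $Z_n-Z_n'=\tilde O(n^{-1/2})$. The new term is thus $O(\sup|Ep_m-p|)+\tilde O(\alpha_nn^{-1/2})=o(e_n)$. ■

## 4 Tuning parameters and examples

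We first consider the autoregressive model, which BC simulate with $\rho=0.95$.

**Corollary 4.1** *Let $X_i=\rho X_{i-1}+\epsilon_i$, started at $0$, with standard normal innovations, $0<|\rho|<1$ and $f(x)=x$. Let $(a,b)$ contain the maximizer of $R$. Use either the true density, or $p_m(x,y)=\varphi(y-\hat\rho x)$, where $\hat\rho$ is the least squares estimate from $m=\lfloor n^\vartheta\rfloor$ training observations, truncated to $[-1,1]$, and $2/3<\vartheta<5/6$. Then the ARBB error is of exact order $n^{-2/3}$, and $B$ has the sign of $\rho$.*

**Proof:** Assumptions $\mathcal A_1$ and $\mathcal A_2$ hold with $\mathcal W(x)=e^{|x|}$ and $c(\varepsilon)=\varphi((1+|\rho|)\varepsilon)$. The function $R$ tends to zero at $0$ and at $\infty$. Its factors are log-concave and $(\log R)''<0$, so $\mathcal A_3(2)$ holds.

The chain is reversible and symmetric, and $\Pi f=\rho f$. Hence $u=v=f/(1-\rho)$. In (4), pair each boundary point $(x,y)$ such that $xy>0$ with $(-x,y)$. The pair contributes to $\Gamma$ a positive multiple of $1/p(-x,y)-1/p(x,y)$. This has the sign of $\rho$, because $p(x,y)/p(-x,y)=e^{2\rho xy}$.

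For $\mathcal A_4$, write $\hat\rho-\rho=(1-\rho^2)m^{-1}\sum X_{i-1}\epsilon_i+\tilde O(1/m)$. The first term is centred and is $O(m^{-1/2})$ in every $L^q$. Since $p_m$ and $c_m$ are smooth in $\hat\rho$ near $\rho$, $\mathcal A_4$ holds for any $\omega\in(1/3,\vartheta/2)$. ■

At $\vartheta=3/4$, for example, the bound of BC for a fixed set is $O_P(n^{-3/4})$. It therefore does not extend to the selected set. The next family shows that the loss can be much larger.

**Corollary 4.2** *For every $\chi\in(1/2,1)$ there are a uniformly ergodic chain on $[-1,1]$, a bounded function $f$ and a range $[a,b]$ such that, with the true density, the ARBB error is of exact order $n^{-\chi}$. Its equal-tailed intervals undercover by the same order.*

**Proof:** Take $\kappa=\chi/(2\chi-1)>1$. On a small interval $[a,b]$ around $1/2$, define $g>0$ by
$$g(\varepsilon)^2=1-\varepsilon^{-2}\big(1/8-|\varepsilon-1/2|^\kappa\big).$$
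This function is $C^1$, with $g(1/2)^2=1/2$ and $g'(1/2)>0$. Extend it to an odd $C^1$ function on $[-1,1]$ with $g'>0$ and $|g|<1$. Let
$$p(x,y)=\tfrac12\{1-g(x)g(y)\},\qquad f=g.$$
The chain is reversible with uniform stationary law, and $\mathcal A_1$ and $\mathcal A_2$ hold with $\mathcal W=1$. On $[a,b]$ we have $R(\varepsilon)=\varepsilon^2(1-g(\varepsilon)^2)=1/8-|\varepsilon-1/2|^\kappa$, so $\mathcal A_3(\kappa)$ holds. Since $\Pi g=-(\frac12\int g^2)\,g$, both $u$ and $v$ are positive multiples of $g$. For $xy>0$ we have $p(x,y)<p(-x,y)$, so the pairing used above gives $\Gamma<0$. Apply Theorem 3.1. ■

With exact splitting, the loss disappears if the criterion itself is computed from the training observations.

**Proposition 4.3** *Assume $\mathcal A_1$ and $\mathcal A_2$, and let $p$ be known. Let $\tilde\varepsilon\in[a,b]$ be any function of the observations up to time $0$. If $q^*_\gamma$ is the $\gamma$-quantile of $H_n(\cdot,\tilde\varepsilon)$, then $P(t_n(\tilde\varepsilon)\le q^*_\gamma)=\gamma+O(n^{-1+\eta})$ for every $\eta>0$.*

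**Proof:** Given the past up to the first $\tilde\varepsilon$-cut, the $\tilde\varepsilon$-blocks are i.i.d. By Lemma 3.3, the conditional distribution function of $t_n(\tilde\varepsilon)$ is $\Psi_{n,\tilde\varepsilon}+\tilde O(1/n)$. By the uniformity in Lemma 3.4, $q^*_\gamma$ is within $\tilde O(1/n)$ of the $\gamma$-quantile of $\Psi_{n,\tilde\varepsilon}$. Take expectations. ■
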